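# GCP: A decentralized proximal cutting-plane framework with variance reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex composite finite sums stored on $m$ agents with $n$ components each. For condition number $\kappa$, the best known methods communicate for a number of rounds proportional to $\sqrt\kappa$. We replace $\sqrt\kappa$ by a number $K_*\le\lceil\sqrt\kappa\rceil$ determined by the spectrum of the curvature, which the agents need not know. For ridge-regularized linear models, including logistic regression with an $L_1$ penalty, $K_*=O(\kappa^{1/3})$ for every dataset. Under the assumptions used by Ye, Xiong and Zhang for PMGT-VR, our algorithm GCP-VR needs $\tilde O((n+K_*+\kappa/m)\log\frac1\epsilon)$ component gradients per agent and $\tilde O(K_*(1-\lambda_2(W))^{-1/2}\log\frac1\epsilon)$ rounds. For linear models, a second algorithm lowers the gradient count to $O(n\log(2\kappa)\log\frac1\epsilon)$. Among span algorithms, the communication bound is optimal up to logarithms for every graph and every spectrum.

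**Index Terms:** Decentralized optimization, variance reduction, cutting planes, communication complexity.

## 1 Introduction

When a training set is spread over a network, an optimization method pays for evaluating local gradients and for exchanging vectors between neighbors. Ye, Xiong and Zhang [1] bounded both costs for strongly convex composite finite sums. Their main theorem gives $O((n+\kappa)\log\frac1\epsilon)$ gradients per agent and $O(\omega(n\log n+\kappa\log\kappa)\log\frac1\epsilon)$ rounds, where $\omega=(1-\lambda_2(W))^{-1/2}$ and $W$ is the gossip matrix. Later work reduced the rounds to $\tilde O(\omega\sqrt\kappa\log\frac1\epsilon)$, which matches a worst-case lower bound.

That lower bound uses objectives with curvature of order $L$ in about $\sqrt\kappa$ orthogonal directions. The logistic regression problem tested in [1] cannot have this form, because the Hessian of its loss has trace at most $L$. On quadratics, conjugate gradients profit from such a spectrum. We obtain the same kind of gain for arbitrary smooth convex losses with a nonsmooth regularizer, while retaining variance reduction.

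### 1.1 Contributions

1. We give a **Gaussian Cutting-Plane** framework, GCP, whose communication scales with $K_*$. In particular, $k$ unknown directions of high curvature cost an *additive* $\tilde O(k)$ iterations. No continuity of Hessians or similarity between agents is assumed.
2. GCP-VR attains this communication with $\tilde O((n+K_*+\kappa/m)\log\frac1\epsilon)$ gradients per agent. Up to logarithms, neither cost ever exceeds its counterpart in [1, Theorem 1].
3. For linear models, GCP-TAB uses $\tilde O(n\log\frac1\epsilon)$ gradients per agent and $\tilde O(\omega\kappa^{1/3}\log\frac1\epsilon)$ rounds.
4. We prove communication lower bounds for span algorithms that match up to logarithms.

### 1.2 Related work

The $\omega\sqrt\kappa$ lower bound is due to Scaman et al. [2]. Accelerated decentralized methods for smooth finite sums include Acc-VR-EXTRA [3] and CESAR [4]. For composite problems, DAPG [5] uses full gradients, and DCatalyst [6] accelerates PMGT-LSVRG. Bounds based on similarity between agents, also treated in [6], use a different parameter and are incomparable with ours.

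The effect of outlying eigenvalues on conjugate gradients is classical [7]. Liu et al. [8] obtain spectrum-dependent rates, including the exponent $1/3$, for quadratics, and extend their approach to functions with Lipschitz Hessians. For a known block of $k$ difficult variables, Gladin et al. [9] nest acceleration inside a cutting-plane method, which multiplies the two costs. Bubeck and Lee [10] combine acceleration with cutting-plane centers. We are not aware of an earlier additive bound for general convex losses.

The sample-reuse trade-off of Jin et al. [11] gives $\tilde O(\kappa^{1/3})$ full gradients together with unrestricted access to $\tilde O(\kappa^{1/3})$ components. On a network, this yields the exponent $1/3$ if those losses can be copied to one agent. Our methods leave all losses in place and improve further when the spectrum decays faster.

Several ingredients are borrowed. The alternation of descent steps and cuts comes from bundle methods, and the determinant potential from online learning [12]. Centroids of log-concave posteriors appear in Bayes point classification [13]. Our output rule is an accuracy certificate [14]. The gradient estimator is a form of nested variance reduction [15]. GCP-TAB uses iterative refinement [16]. Nearly linear oracle counts for low-dimensional components were already known on one machine [17].

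### 1.3 Paper organization

Section 2 states the problem and defines $K_*$. Section 3 describes the algorithms, Section 4 gives the theorems, and Section 5 contains the analysis. Section 6 concludes. The lemmas and the lower bound are proved in the appendices.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

The agents solve
$$\min_{x\in\mathbb R^d}h(x)=f(x)+r(x),\qquad f=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^nf_{i,j}.$$
Agent $i$ holds $f_{i,1},\dots,f_{i,n}$. The function $r$ is proper, closed, convex and known to all agents.

**Assumption 1.** Each $f_{i,j}$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** The function $f$ is $\mu$-strongly convex.

**Assumption 3.** The $m\ge2$ agents form a connected undirected graph. The matrix $W$ is symmetric and supported on its edges and the diagonal, with $0\preceq W\preceq I$ and $\operatorname{null}(I-W)=\operatorname{span}(\mathbf 1)$.

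These are the assumptions used in [1]. Convexity of the components is implicit in its inequality (3), as noted in [18]. We put $\kappa=L/\mu$ and write $x^*$ and $h^*$ for the minimizer and minimum.

We call the problem a **linear model** if
$$f_{i,j}(x)=\phi_{i,j}(\langle a_{i,j},x\rangle)+\tfrac\mu2\|x\|^2,$$
where $\phi_{i,j}$ is convex and $a_{i,j}$ is a unit vector known to agent $i$. The experiments in [1] are of this form.

**Decentralized communication.** As in [1], an agent may send $O(1)$ vectors to each neighbor per round. Let $H$ be the diameter of the graph. We fix a root and a breadth-first tree, on which a broadcast followed by an exact summation takes at most $2H$ rounds.

We have $H=O(\omega\log m)$. Indeed, a scaled Chebyshev polynomial in $W$ of that degree is at operator distance less than $1/m$ from $\mathbf{11}^\top/m$, so all its entries are positive.

### 2.2 Notation

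Write $\|v\|_A^2=v^\top Av$, $\ln_+=\max\{0,\ln\}$, and
$$D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle,\qquad J_f(u,v)=f(u)+f(v)-2f\big(\tfrac{u+v}2\big).$$
The costs $T$ and $C$ count component gradients per agent and communication rounds until all agents hold the same $x$ with $\|x-x^*\|^2<\epsilon$.

A symmetric matrix $M$ is a **majorant** if $D_f(u,v)\le\frac12\|u-v\|_M^2$ for all $u,v$. The matrix $LI$ is always one. With eigenvalues in decreasing order, define
$$K(M)=\min\Big\{K\in\{1,2,\dots\}:\ \sum_{k=1}^d\ln_+\frac{\lambda_k(M)}{\mu K^2}\le K\Big\},\qquad K_*=\min_{M\text{ majorant}}K(M).\tag{1}$$
The inequality in (1) holds for every $K\ge K(M)$.

**Lemma 1.** Let $M$ be a majorant.

1. If $f$ is $L_f$-smooth, then $K_*\le\lceil\sqrt{L_f/\mu}\rceil$. In particular, $K_*\le\lceil\sqrt\kappa\rceil$.
2. For $0\le k<d$, we have $K_*\le\big\lceil k\ln(\lambda_1(M)/\mu)+\sqrt{\lambda_{k+1}(M)/\mu}\,\big\rceil$.
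3. If $a>0$ and $\lambda_k(M)\le\mu+Lk^{-a}$ for all $k$, then $K_*\le\max\{2,\lceil(2a^a\kappa)^{1/(a+2)}\rceil\}$.
4. For every linear model, $K_*\le\lceil(2\kappa)^{1/3}\rceil$.

### 2.3 Preliminaries

**Cocoercivity.** If $f$ is convex with a positive definite majorant $M$, then
$$\|\nabla f(u)-\nabla f(v)\|_{M^{-1}}^2\le2D_f(u,v).\tag{2}$$
This is [19, Theorem 2.1.5] after a linear change of variables. Since $J_f(u,v)=D_f(u,\frac{u+v}2)+D_f(v,\frac{u+v}2)$, the left side is also at most $4J_f(u,v)$.

**Centroids and slabs.** Under a log-concave density, every halfspace containing the mean has probability at least $1/e$ [20]. Šidák's inequality [21] states that a centered Gaussian vector $X$ satisfies
$$\Pr(|\langle g_i,X\rangle|\le b_i\text{ for all }i)\ge\prod_i\Pr(|\langle g_i,X\rangle|\le b_i).$$

**Concentration.** Let $\bar X$ be the average of $N$ independent variables in $[0,U]$. Chernoff's bounds give $\Pr(\bar X>a)\le e^{-Na/(6U)}$ if $\mathbb E\bar X\le a/2$, and $\Pr(\bar X\le a)\le e^{-Na/(6U)}$ if $\mathbb E\bar X\ge2a$.

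For independent centered vectors with $\|Y_i\|\le U$ and $\sum\mathbb E\|Y_i\|^2\le V$, Bernstein's inequality [22] gives
$$\Pr\Big(\Big\|\sum Y_i\Big\|\ge a\Big)\le2\exp\Big(-\frac{a^2}{2V+2Ua/3}\Big).\tag{3}$$

## 3 Algorithm Development

### 3.1 The General Framework

**Stages.** A stage receives a point $x_0$, a positive bound $\Delta\ge h(x_0)-h^*$, and a power of two $K\ge16$, which is a guess for $K_*$. It either halves the bound or reports *overflow*. Its parameters are
$$R=\sqrt{2\Delta/\mu},\qquad\delta=\frac{\Delta}{16K},\qquad\ell=\log_2(32K),\qquad\zeta=\frac{\Delta}{64R\ell},$$
$$\beta=75\mu K^2,\qquad\sigma^2=\frac{K\Delta}{8\beta},\qquad Q=\lceil4\kappa\rceil.$$
Let $\Omega$ be the closed ball of radius $R$ about $x_0$. Strong convexity gives $x^*\in\Omega$. Let $\gamma$ be the Gaussian measure $N(x_0,\sigma^2I)$.

**Probes.** Apart from one full gradient, a stage accesses the losses through calls $\mathrm{Probe}(E,u,v,\tau)$, where $E\in\{D_f,J_f\}$ and $\tau$ is a positive integer. A call is *admissible* if $\|u-v\|\le2R\tau/K$. It returns either "far" or a vector $q$. It is *correct* if
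$$\begin{aligned}
\text{“far”}&\ \Longrightarrow\ E(u,v)\ge3\tau\delta,\\
\text{a vector }q&\ \Longrightarrow\ E(u,v)\le12\tau\delta\ \text{ and }\ \|q-\nabla f(v)+\nabla f(u)\|\le\zeta.
\end{aligned}\tag{4}$$

**Iterations.** The root maintains a point $x_t$, a gradient estimate $G_t$, a metric $B$ and a polyhedron $P$. Each iteration moves the point, enlarges the metric, or cuts the polyhedron.

**Algorithm 1: Stage$(x_0,\Delta,K)$**

Set $t=0$, $G_0=\nabla f(x_0)$, $B=\beta I$ and $P=\mathbb R^d$. Repeat steps 1–3 until $1700K$ cuts have been recorded, then perform step 4.

1. Put $x=x_t$ and $G=G_t$. Let $z$ be the mean of $\gamma$ conditioned on $P$, and let
$$u=\arg\min_{w\in\Omega}\Big\{\langle G,w\rangle+r(w)+\frac1{2K}\|w-z\|_B^2\Big\}.$$
2. Let $y_i=x+\frac{i}{QK}(u-x)$ for $0\le i\le Q$. Index $i$ is tested by $\mathrm{Probe}(D_f,x,y_i,1)$, and index $0$ is deemed to return the zero vector. If index $Q$ returns a vector, put $y=y_Q$. Otherwise, find by bisection an index $i$ that returned a vector while $i+1$ returned "far", and put $y=y_i$. Let $q$ be the vector returned at $y$.
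3. Put $\chi=\langle G+q,u-x\rangle+r(u)-r(x)$. Perform the first action that applies.
   - *Descent.* If $\chi\le-\Delta/8$, call Accept$(y)$.
   - *Update.* If $\|q\|_{B^{-1}}^2>\delta$, set $B\leftarrow B+qq^\top/\delta$. If now $\ln\det(B/\beta)>2K$, stop and report overflow.
   - *Cut.* Put $g=q+B(z-u)/K$ and set $P\leftarrow P\cap\{w:\langle g,w-z\rangle\le0\}$. Record $x$ and the affine function
$$c(w)=\langle g,z-w\rangle-\tfrac K2\|g\|_{B^{-1}}^2.$$
4. Let $(x^{(i)},c_i)$ be the records. Choose a probability vector $\pi$ minimizing $\max_{w\in\Omega}\sum_i\pi_ic_i(w)$, and return $\sum_i\pi_ix^{(i)}$.

**Algorithm 2: Accept$(v)$**

1. Set $t\leftarrow t+1$.
2. Let $\tau$ be the largest power of two dividing $t$. Call $\mathrm{Probe}(J_f,x_{t-\tau},v,\tau)$.
3. On "far", set $v\leftarrow(v+x_{t-\tau})/2$, then $t\leftarrow t+\tau$, and go to step 2.
4. On a vector $q'$, store $x_t=v$ and $G_t=G_{t-\tau}+q'$.

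Step 3 of Accept is what makes sampling affordable. If two points are too far apart for a cheap estimate of their gradient difference, their midpoint certifies a proportional decrease in $h$.

**Outer loop.** Start with $K=16$, a point $x^0$ and a bound $\Delta_0\ge h(x^0)-h^*$. Compute $x^{s+1}=\mathrm{Stage}(x^s,2^{-s}\Delta_0,K)$. After an overflow, double $K$ and repeat the stage, reusing its full gradient. Broadcast the last point.

If no bound is available, take one proximal-gradient step of size $1/L$ from any $w$ to obtain $x^0$. Then $\nabla f(x^0)-\nabla f(w)+L(w-x^0)\in\partial h(x^0)$, and its squared norm divided by $2\mu$ is a valid $\Delta_0$.

### 3.2 GCP-VR and GCP-TAB

An **exact probe** sums all components. It answers "far" if $E(u,v)>6\tau\delta$ and otherwise returns $\nabla f(v)-\nabla f(u)$. It is always correct.

**GCP-VR** uses sampled probes. Fix a failure probability $p\in(0,1)$. In the $k$-th probe of the whole run, each agent $i$ independently draws
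$$b=\Big\lceil\frac{2^{16}\ell^2\kappa\tau}{mK}\ln\frac{6k^2}p\Big\rceil\tag{5}$$
pairs $(j,\xi)$ uniformly from $\{1,\dots,n\}\times[0,1]$. With $s=u-v$, each pair gives the vector $\nabla f_{i,j}(v)-\nabla f_{i,j}(u)$ and the scalar
$$\begin{cases}
\langle\nabla f_{i,j}(v+\xi s)-\nabla f_{i,j}(v),s\rangle,&E=D_f,\\[2pt]
\frac12\big\langle\nabla f_{i,j}(v+\frac{1+\xi}2s)-\nabla f_{i,j}(v+\frac\xi2s),s\big\rangle,&E=J_f.
\end{cases}$$
The root receives the averages over all $mb$ pairs. It answers "far" if the scalar average exceeds $6\tau\delta$ and otherwise returns the vector average. No loss values are used.

**GCP-TAB** is for linear models and works in phases. A phase starts from $x_0$ and $\Delta\ge h(x_0)-h^*$. For each component, omitting indices, put
$$t_0=\langle a,x_0\rangle,\qquad\psi(t)=\phi(t_0+t)-\phi(t_0)-\phi'(t_0)t.$$
Let $\eta=\sqrt{\Delta/(64L)}$ and $k_1=\lceil\log_2\sqrt{128\kappa}\rceil$, so that $2^{k_1}\eta\ge R$. Define $\tilde\psi$ by $\tilde\psi(0)=\tilde\psi'(0)=0$ and
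$$\tilde\psi'(\pm2^k\eta)=\psi'(\pm2^{k+1}\eta),\qquad0\le k\le k_1.$$
The derivative $\tilde\psi'$ is linear between these knots and has slope $2L$ outside them. The table costs $O(\log2\kappa)$ component gradients, because $\phi'(\langle a,x\rangle)=\langle a,\nabla f_{i,j}(x)-\mu x\rangle$.

Replacing every $\psi$ by $\tilde\psi$ turns $h$ into a surrogate $\tilde h$, whose components the agents know explicitly up to irrelevant constants. The phase runs six successful stages of GCP on $\tilde h$, with exact probes, smoothness constant $3L$ and initial bound $2\Delta$. The next phase starts from their output, with bound $13\Delta/16$.

## 4 Main Results

### 4.1 Main Results

Let $S=O(\log\frac1\epsilon)$ be the least positive integer with $2^{1-S}\Delta_0/\mu<\epsilon$, and put $\Lambda=\log_2(2\kappa S/p)$.

**Theorem 1.** Let Assumptions 1–3 hold. With probability at least $1-p$, GCP-VR satisfies
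$$h(x^s)-h^*\le2^{-s}\Delta_0\qquad\text{for all }s,$$
and it reaches accuracy $\epsilon$ with
$$T=O\Big(\Big(n+K_*\log(2\kappa)+\frac\kappa m\Lambda^5\Big)S\Big),\qquad C=O\big(HK_*\log(2\kappa)\,S\big).$$
The algorithm is given neither $K_*$ nor a majorant. With exact probes, the same convergence and communication bounds hold deterministically, using $O(nK_*\log(2\kappa)S)$ component values and gradients per agent.

**Theorem 2.** For every linear model satisfying Assumptions 1–3, the deterministic algorithm GCP-TAB reaches accuracy $\epsilon$ with
$$T=O\big(n\log(2\kappa)\,S\big),\qquad C=O\big(H\kappa^{1/3}\log(2\kappa)\,S\big).$$

For the lower bound, let $r=0$. In a **span algorithm** (cf. [2]), each agent has a linear space of known vectors, initially $\{0\}$. Between rounds it may repeatedly add gradients of its components at known vectors. In a round it may add everything its neighbors know. The output is a known vector. GCP-VR started at $0$ is such an algorithm: by orthogonal symmetry, $z$ and $u$ lie in the span of the vectors defining them.

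**Theorem 3.** Consider span algorithms that output $x$ with $\|x-x^*\|^2\le\|x^*\|^2/110$.

1. Fix a connected graph, $n$ and a matrix $M\succeq\mu I$. Suppose that
$$k=\Big\lceil\frac{K(M)-1}{1+\ln(\lambda_1(M)/\mu)}\Big\rceil\ge4.$$
Then some instance with majorant $M$ and $L=m\lambda_1(M)$ requires at least $Hk/5$ rounds.
2. On a path with $m\ge3$, if $\kappa\ge320$ and $mn\ge2\kappa^{1/3}$, some linear model requires $\Omega(H\kappa^{1/3})$ rounds.

**Remark 1.** As in [1], $T$ and $C$ count gradients and rounds only. We assume that the root performs steps 1 and 4 of Algorithm 1 exactly. These steps do not involve the losses, but they are heavier than one proximal step. The centroid is an integral in dimension $O(K)$, and the other two tasks are convex programs. GCP-TAB also spends arithmetic on evaluating its tables. We make no claim about running time, and we have not optimized the constants.

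### 4.2 Comparison to existing algorithms

| Method | Problem | Computation | Communication |
|---|---|---|---|
| PMGT-VR [1] | $f+r$ | $n+\kappa$ | $\omega(n+\kappa)$ |
| Acc-VR-EXTRA [3] | $f$ | $n+\sqrt{n\kappa}$ | $\omega\sqrt\kappa$ |
| CESAR [4] | $f$ | $n+\sqrt\kappa+\sqrt{n\kappa/m}$ | $\omega\sqrt\kappa$ |
| DAPG [5] | $f+r$ | $n\sqrt\kappa$ | $\omega\sqrt\kappa$ |
| DCatalyst-PMGT-LSVRG [6] | $f+r$ | $n+\sqrt{n\kappa}$ | $\omega(n+\sqrt{n\kappa})$ |
| **GCP-VR** | $f+r$ | $n+K_*+\kappa/m$ | $\omega K_*$ |
| **GCP-TAB** | $f+r$, linear models | $n$ | $\omega\kappa^{1/3}$ |

*Table 1. Logarithmic factors are omitted. Several earlier bounds have versions with finer condition numbers, all at least $L_f/\mu$. The earlier methods use gossip, whereas ours use a spanning tree.*

By Lemma 1, the communication of GCP-VR never exceeds these bounds by more than logarithms. It is polynomially smaller on ill-conditioned problems whose spectrum decays polynomially.

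When $\kappa\le mn$, its computation is $\tilde O(n+K_*)$, so it is at least as good as every earlier row in both columns, up to logarithms. When $\kappa>mn$, its computation remains within that of [1] but can exceed that of [3], [4]. For linear models, Theorem 2 removes this exception.

## 5 Convergence Analysis

### 5.1 Convergence analysis: A sketch

We count the three actions separately. Descents are limited by the objective gap and updates by $\det B$. A cut made at a poor iterate leaves a margin around $x^*$ in the metric $B$. These margins protect a set of Gaussian measure $e^{-O(K)}$, whereas every cut removes a constant fraction of the remaining measure. The metric enters this estimate only through $\ln\det(B/\beta)$, which explains why directions of high curvature have an additive cost.

### 5.2 One stage

In Lemmas 2–7, all admissible probes are assumed to be correct.

**Lemma 2.** If $x\in\Omega$, the probes in step 2 of Algorithm 1 are admissible and $D_f(x,y)\le12\delta$. Moreover, either $y=y_Q$ or $D_f(x,y)\ge\delta$.

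**Lemma 3.** Throughout a stage, all probes are admissible, $t\le16K$, and every stored point lies in $\Omega\cap\operatorname{dom}r$. In every iteration,
$$|\langle G+q-\nabla f(y),w-w'\rangle|\le\Delta/32\qquad(w,w'\in\Omega).\tag{6}$$

**Lemma 4.** A stage makes at most $3K+1$ updates. If $K\ge K_*$, it does not overflow.

**Lemma 5.** Every record satisfies $h(x^{(i)})-h^*\le c_i(x^*)+\Delta/4$.

**Lemma 6.** If a stage records $1700K$ cuts, then $\min_ic_i(w)\le\Delta/4$ for every $w\in\Omega$.

Together these give the guarantee for one stage.

**Lemma 7.** A stage makes $O(K\log2\kappa)$ probes, whose parameters $\tau$ sum to $O(K(\ell+\log2\kappa))$. Unless it overflows, its output $\bar x$ satisfies $h(\bar x)-h^*\le\Delta/2$.

### 5.3 Sampling and tabulation

**Lemma 8.** Conditionally on the past, if the $k$-th sampled probe is admissible, it is incorrect with probability at most $p/(2k^2)$.

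**Lemma 9.** The surrogate $\tilde h$ is a linear model with $3L$-smooth components, and
$$\tilde h(x_0)=h(x_0),\qquad\tilde h\ge h-\frac\Delta{64},\qquad\min\tilde h\le h^*+\frac{3\Delta}4+\frac\Delta{64}.$$

### 5.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* By Lemma 3, every probe up to and including the first incorrect one is admissible. Lemma 8 and $\sum_kp/(2k^2)<p$ show that all probes are correct with probability at least $1-p$. We work on this event.

By Lemma 4, $K\le\max\{16,2K_*\}$ throughout. Hence $\ell=O(\log2\kappa)$, there are $O(\log2\kappa)$ overflows, and the values of $K$ in overflowing stages sum to $O(K_*)$. Lemma 7 gives $h(x^s)-h^*\le2^{-s}\Delta_0$ by induction. Strong convexity then gives $\|x^S-x^*\|^2<\epsilon$.

Reaching $x^S$ takes $S$ full gradients and $O(K_*\log(2\kappa)S)$ probes. Each costs $O(H)$ rounds, which proves the bound on $C$.

The full gradients cost each agent $nS$ evaluations, and a probe costs at most $4b$. The ceilings in (5) contribute $O(1)$ per probe. The logarithm in (5) is $O(\Lambda)$, so by Lemma 7 the remaining cost of one call to Stage is
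$$O\Big(\frac{\ell^2\kappa\Lambda}{mK}\cdot K(\ell+\log2\kappa)\Big)=O\Big(\frac\kappa m\Lambda^4\Big).$$
There are $S+O(\log2\kappa)=O(S\Lambda)$ calls, which proves the bound on $T$. Exact probes are always correct and cost $O(n)$ evaluations each, which proves the last claim. ∎

*Proof of Theorem 2.* By Lemma 9, $\tilde h(x_0)-\min\tilde h\le2\Delta$. Six successful stages therefore give $\tilde h(x)\le\min\tilde h+\Delta/32$, and
$$h(x)-h^*\le\frac{3\Delta}4+\frac\Delta{64}+\frac\Delta{32}+\frac\Delta{64}=\frac{13\Delta}{16}.$$
Thus $O(S)$ phases suffice. By Lemma 1(4) and Theorem 1, each takes $O(H\kappa^{1/3}\log2\kappa)$ rounds. The original losses are queried only to build the tables, at a cost of $O(n\log2\kappa)$ gradients per agent and phase. ∎

## 6 Conclusion

For span algorithms, the communication needed for decentralized composite finite sums is determined, up to logarithms, by the diameter and the spectrum of a curvature majorant. GCP-VR attains this rate without knowing the spectrum and, up to logarithms, within the gradient budget of PMGT-VR. For linear models the exponent of $\kappa$ is $1/3$. We leave open whether, for general losses and $\kappa>mn$, this communication is compatible with the accelerated gradient counts of [3], [4].

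## Appendix A: Proofs of Lemmas 1, 2 and 3

*Proof of Lemma 1.* For the value of $K$ in part 2, only the first $k$ terms in (1) can be nonzero, and each is at most $\ln(\lambda_1(M)/\mu)$. This proves part 2. Part 1 is the case $M=L_fI$, $k=0$.

For part 3, let $K\ge2$ and $U=(2\kappa/K^2)^{1/a}$. Since $\lambda_k(M)\le2\max\{\mu,Lk^{-a}\}$, the sum in (1) is at most
$$a\sum_{k\ge1}\ln_+(U/k)\le a\int_0^U\ln(U/t)\,dt=aU.$$
This is at most $K$ when $K^{a+2}\ge2a^a\kappa$.

A linear model has the majorant $\mu I+\frac L{mn}\sum a_{i,j}a_{i,j}^\top$. The second term has trace $L$, so its $k$-th eigenvalue is at most $L/k$. Part 3 with $a=1$ gives part 4. ∎

*Proof of Lemma 2.* Admissibility follows from $\|u-x\|\le2R$, and the upper bound follows from (4).

Suppose $y=y_i$ with $i<Q$, so that $D_f(x,y_{i+1})\ge3\delta$. Let $\varphi(\alpha)=f(x+\alpha(u-x))$, $\alpha=i/(QK)$ and $\alpha'=(i+1)/(QK)$. By convexity and smoothness,
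$$\begin{aligned}
D_f(x,y_{i+1})-D_f(x,y_i)&=\varphi(\alpha)-\varphi(\alpha')+\alpha'\varphi'(\alpha')-\alpha\varphi'(\alpha)\\
&\le\alpha'\big(\varphi'(\alpha')-\varphi'(\alpha)\big)\le\frac{4LR^2}{QK^2}=\frac{128\kappa\delta}{QK}\le2\delta.
\end{aligned}$$
Hence $D_f(x,y)\ge\delta$. ∎

*Proof of Lemma 3.* The *ancestors* of $t$ are the integers obtained by clearing the lowest nonzero binary digit of $t$ one or more times. Call $(t,v)$ *valid* if:

- $v\in\Omega$ and $h(v)\le h(x_0)-t\delta$;
- every ancestor $t'$ of $t$ is a stored index, and $\|v-x_{t'}\|\le2R(t-t')/K$.

Validity implies $t\le\Delta/\delta=16K$. It also makes the probe in Accept admissible, since $t-\tau$ is an ancestor of $t$. We show by induction over the run that every stored pair $(t,x_t)$, and every pair $(t,v)$ reaching step 2 of Accept, is valid. The pair $(0,x_0)$ is valid.

*Gradient error.* The error of $G_t$ is a sum of one probe error for each nonzero binary digit of $t$. Since $t\le16K$, there are at most $\ell-1$ such digits. Hence $\|G+q-\nabla f(y)\|\le\ell\zeta=\Delta/(64R)$, which gives (6).

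*Entering Accept.* Write $y=x+\alpha(u-x)$. By convexity of $r$, (6) and $\chi\le-\Delta/8$,
$$\begin{aligned}
h(y)-h(x)&\le\alpha\big(\langle\nabla f(y),u-x\rangle+r(u)-r(x)\big)-D_f(x,y)\\
&\le-\tfrac3{32}\alpha\Delta-D_f(x,y).
\end{aligned}$$
By Lemma 2, either $\alpha=1/K$ or $D_f(x,y)\ge\delta$. In both cases $h(y)\le h(x)-\delta$. Also $y\in\Omega$ and $\|y-x\|\le2R/K$. Every ancestor of $t+1$ is $t$ or an ancestor of $t$. Thus $(t+1,y)$ is valid.

*A "far" answer in Accept.* Let $v'=(v+x_{t-\tau})/2\in\Omega$. By (4),
$$\begin{aligned}
h(v')&\le\tfrac12\big(h(v)+h(x_{t-\tau})-J_f(x_{t-\tau},v)\big)\\
&\le h(x_0)-(t-\tfrac\tau2)\delta-\tfrac32\tau\delta=h(x_0)-(t+\tau)\delta.
\end{aligned}$$
Every ancestor $t'$ of $t+\tau$ is an ancestor of $t$, and therefore equals $t-\tau$ or is an ancestor of $t-\tau$. Both $v$ and $x_{t-\tau}$ are thus within $2R(t-t')/K$ of $x_{t'}$, and so is $v'$. Hence $(t+\tau,v')$ is valid. ∎

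## Appendix B: Proofs of Lemmas 4, 5, 6 and 7

*Proof of Lemma 4.* An update multiplies $\det B$ by $1+\|q\|_{B^{-1}}^2/\delta>2$. After $k$ updates,
$$A:=\ln\det(B/\beta)\ge k\ln2\ge2k/3.$$
Since $A\le2K$ before the last update, there are at most $3K+1$ updates.

Let $K\ge K_*$ and $\nu=\mu K^2$. Take a majorant attaining $K_*$ and raise its eigenvalues below $\nu$ to $\nu$. This gives a majorant $\bar M\succeq\nu I$ with $\ln\det(\bar M/\nu)\le K$. Since $\zeta^2/\nu\le\delta/100$, (2) and (4) show that every update vector satisfies
$$\|q\|_{\bar M^{-1}}\le\sqrt{24\delta}+\zeta/\sqrt\nu\le5\sqrt\delta.$$
Now $B/\beta\preceq\bar M/\nu+\sum qq^\top/(\beta\delta)$. Using $\ln\det(I+X)\le\operatorname{tr}X$ for $X\succeq0$, we get
$$A\le\ln\det(\bar M/\nu)+\frac{\nu}{\beta\delta}\sum\|q\|_{\bar M^{-1}}^2\le K+\frac k3\le K+\frac A2.$$
Thus $A\le2K$ at all times. ∎

*Proof of Lemma 5.* Put $G'=G+q$. By optimality of $u$, the vector $B(z-u)/K-G=g-G'$ is a subgradient at $u$ of $r$ restricted to $\Omega$. Since $x^*\in\Omega$,
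$$\langle g,u-x^*\rangle\ge\langle G',u-x^*\rangle+r(u)-r(x^*)=\chi+\langle G',x-x^*\rangle+r(x)-r(x^*).$$
Convexity gives $\langle\nabla f(y),x-x^*\rangle\ge f(x)-f(x^*)-D_f(x,y)$. Moreover, $D_f(x,y)\le12\delta\le\Delta/16$, and $\chi>-\Delta/8$ at a cut. With (6),
$$\langle g,u-x^*\rangle\ge h(x)-h^*-\frac\Delta8-\frac\Delta{16}-\frac\Delta{32}.$$
At a cut we also have $\|q\|_{B^{-1}}^2\le\delta$. Since $z-u=KB^{-1}(g-q)$,
$$\langle g,z-u\rangle\ge\frac K2\|g\|_{B^{-1}}^2-\frac K2\|q\|_{B^{-1}}^2\ge\frac K2\|g\|_{B^{-1}}^2-\frac\Delta{32}.$$
Adding the last two displays proves the lemma. ∎

*Proof of Lemma 6.* Let $k=1700K$, and suppose that some $w\in\Omega$ has $c_i(w)>\Delta/4$ for every $i$. Then every cut normal $g_i$ is nonzero. Each cut passes through the mean of a log-concave density, so the final polyhedron satisfies
$$\gamma(P)\le(1-1/e)^k\le(2/3)^k.\tag{7}$$

Let $B$ be the final metric and put $\Sigma=\sigma^2\beta B^{-1}=\frac{K\Delta}8B^{-1}$. The metric only increases, so
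$$\langle g_i,z_i-w\rangle>\frac\Delta4+\frac K2\|g_i\|_{B^{-1}}^2\ge\sqrt{K\Delta/2}\,\|g_i\|_{B^{-1}}=2\|g_i\|_\Sigma.$$
Therefore $P\supseteq w+Z$, where
$$Z=\{v:|\langle g_i,v\rangle|\le2\|g_i\|_\Sigma\text{ for all }i\}.$$

We bound $\gamma(w+Z)$ from below. By Šidák's inequality, $Z$ has probability at least $0.95^k$ under $N(0,\Sigma)$. Since $\Sigma\preceq\sigma^2I$, the density of $\gamma_0=N(0,\sigma^2I)$ is everywhere at least $\det(B/\beta)^{-1/2}$ times that of $N(0,\Sigma)$. There was no overflow, so $\gamma_0(Z)\ge e^{-K}0.95^k$.

Put $a=w-x_0$. Since $Z=-Z$ and $R^2/(2\sigma^2)=600K$,
$$\gamma(w+Z)=e^{-\|a\|^2/(2\sigma^2)}\int_Z\cosh\frac{\langle a,v\rangle}{\sigma^2}\,d\gamma_0(v)\ge e^{-601K}0.95^k.$$
With (7), this gives $1700\ln1.425\le601$. That is false, because $\ln1.425>0.354$. ∎

*Proof of Lemma 7.* There are at most $16K$ descents, $3K+1$ updates and $1700K$ cuts. Each iteration makes $O(\log2\kappa)$ line-search probes, all with $\tau=1$. Accept probes each index $t\le16K$ at most once. Each of the $\ell$ possible values of $\tau$ therefore contributes at most $16K$ to the sum over these probes. This proves both counts.

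By the minimax theorem and Lemma 6,
$$\min_\pi\max_{w\in\Omega}\sum_i\pi_ic_i(w)=\max_{w\in\Omega}\min_ic_i(w)\le\Delta/4.$$
Convexity and Lemma 5 now give $h(\bar x)-h^*\le\sum_i\pi_ic_i(x^*)+\Delta/4\le\Delta/2$. ∎

## Appendix C: Proofs of Lemmas 8 and 9

*Proof of Lemma 8.* Condition on the past. Integrating over $\xi$ shows that the scalar average has mean $E(u,v)$. By convexity, smoothness and admissibility, each scalar lies in $[0,U]$, where
$$U=4LR^2\tau^2/K^2=128\kappa\tau^2\delta/K.$$
Apply Chernoff's bounds with $a=6\tau\delta$. Answering "far" when $E<3\tau\delta$, or returning a vector when $E>12\tau\delta$, has probability at most $\exp(-mbK/(128\kappa\tau))$.

Now suppose $E(u,v)\le12\tau\delta$. Cocoercivity of each component gives
$$\frac1{mn}\sum_{i,j}\|\nabla f_{i,j}(v)-\nabla f_{i,j}(u)\|^2\le4LE(u,v)\le3L\Delta\tau/K.$$
Each sampled vector, after centering, has norm at most $4LR\tau/K$. We have $R\zeta\le\Delta/64$ and $\zeta^2=\mu\Delta/(8192\ell^2)$. By (3), the vector average has error above $\zeta$ with probability at most
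$$2\exp\Big(-\frac{mbK\zeta^2}{7L\Delta\tau}\Big)\le2\exp\Big(-\frac{mbK}{2^{16}\ell^2\kappa\tau}\Big).$$
By (5), the total failure probability is at most $3\cdot p/(6k^2)$. ∎

*Proof of Lemma 9.* The function $\psi'$ is nondecreasing and $L$-Lipschitz, with $\psi'(0)=0$. All slopes of $\tilde\psi'$ therefore lie in $[0,2L]$, which proves convexity and smoothness. The equality at $x_0$ holds because $\tilde\psi(0)=0$.

Consider $t\ge0$; the other side is symmetric. By construction, $\tilde\psi'(t)\ge\psi'(t)$ for $t\ge\eta$, and $\tilde\psi'(t)\le\psi'(4t)$ for $\eta\le t\le R$. On $[0,\eta]$, both $\psi'(t)$ and $\tilde\psi'(t)$ lie in $[0,2Lt]$. Integration gives
$$\tilde\psi(t)\ge\psi(t)-L\eta^2\quad(t\in\mathbb R),\qquad\tilde\psi(t)\le\tfrac14\psi(4t)+L\eta^2\quad(|t|\le R).$$
Since $L\eta^2=\Delta/64$, the first inequality gives $\tilde h\ge h-\Delta/64$. The second, with convexity of $r+\frac\mu2\|\cdot\|^2$, gives
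$$\tilde h\big(\tfrac34x_0+\tfrac14x^*\big)\le\tfrac34h(x_0)+\tfrac14h^*+\frac\Delta{64}\le h^*+\frac{3\Delta}4+\frac\Delta{64}.\qquad∎$$

## Appendix D: Proof of Theorem 3

We use Nesterov's chain [19], split between distant agents as in [2], [23]. For $k\ge4$ and $w=(k^2-1)/4$, let
$$f(x)=\frac\mu2\|x\|^2-\mu x_1+\frac{\mu w}2\sum_{t=1}^{k-1}(x_t-x_{t+1})^2,$$
where subscripts now denote coordinates. Call the $t$-th summand link $t$. The Hessian is at most $\mu k^2I$ on the first $k$ coordinates and equals $\mu I$ on the others.

**The minimizer.** It vanishes beyond coordinate $k$. Summing stationarity equations gives $\sum_tx_t^*=1$ and $w(x_t^*-x_{t+1}^*)=\sum_{s>t}x_s^*$. Backward induction shows that $x_1^*\ge\dots\ge x_k^*>0$. Hence $x_t^*\le(1+(k-t)/w)x_{t+1}^*$, and
$$x_1^*\le e^{k(k-1)/(2w)}x_k^*\le e^2x_k^*.$$
Any $x$ supported on the first $\lfloor k/2\rfloor$ coordinates therefore satisfies
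$$\|x-x^*\|^2\ge\frac{\|x^*\|^2}{2e^4}>\frac{\|x^*\|^2}{110}.$$

**Propagation.** Give the odd and even links to two sets of agents at distance $H'$. At a point supported on the first $t$ coordinates, a component gradient leaves that subspace only if the component contains link $t$ and $x_t\ne0$. In that case it adds only coordinate $t+1$. Consecutive links are held $H'$ hops apart, so by induction coordinate $t+1$ cannot appear before $(t-1)H'$ rounds. The required accuracy thus takes at least
$$(\lfloor k/2\rfloor-1)H'\ge kH'/5$$
rounds.

**Part 1.** Let $K=K(M)-1$. The inequality in (1) fails at $K$, so more than $K/\ln(\lambda_1(M)/\mu)$ eigenvalues exceed $\mu K^2$. Since $k\le K$, it follows that $\lambda_k(M)\ge\mu k^2$. In an eigenbasis of $M$, the function $f$ therefore has majorant $M$.

Put $\frac\mu2\|x\|^2-\mu x_1$ in every component. Choose two agents at distance $H$. Add $m$ times the odd links to each component of the first, and $m$ times the even links to each component of the second. All components are convex and $m\lambda_1(M)$-smooth, their average is $f$, and $H'=H$.

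**Part 2.** Take $k=\lfloor(\kappa/5)^{1/3}\rfloor\ge4$. Use the first and last $\lfloor m/3\rfloor$ agents as the two sets, so $H'\ge H/3$. Each set has at least $mn/5$ components and must hold at most $k/2$ links. Each link can therefore be given its own
$$c=\Big\lfloor\frac{2mn}{5k}\Big\rfloor\ge\frac{mn}{5k}$$
components.

For a component holding link $t$, take $a=(e_t-e_{t+1})/\sqrt2$ and $\phi(s)=\mu wmn\,s^2/c$. Then $\phi''\le10\mu wk\le\frac52\mu k^3\le L/2$, so the component is $L$-smooth. Give one component of a middle agent $a=e_1$ and $\phi(s)=-\mu mn\,s$, and set all remaining $\phi$ to zero. This linear model has average $f$ and requires at least $kH/15=\Omega(H\kappa^{1/3})$ rounds. ∎
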